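\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathds{1}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\rmin}{\rho_{\min}}

\begin{document}
\title{The Sharp Safety-Margin Exponent in Chance-Constrained Covariance Steering for Time-Invariant Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the safety margin in chance-constrained covariance steering must grow as the risk $\epsilon$ tends to zero. We treat time-invariant, mean-square stabilizable Markov jump linear systems (MJLS) with observed state and mode, nondegenerate Gaussian noise, and mode probabilities bounded away from zero. Designs based on Chebyshev's inequality need a margin of order $\epsilon^{-1/2}$. We prove that, over all causal policies and for horizons longer than a constant times $\ln(1/\epsilon)$, the smallest feasible tube radius is $\epsilon^{-1/\alpha}$ up to a power of $\ln(1/\epsilon)$. Here $\alpha\in(2,\infty]$ is the critical order of moment stabilizability. Any steering policy with bounded second moments can be modified to attain this rate, with the same terminal mean and an arbitrarily small increase in terminal covariance and cost per stage. The logarithmic factor cannot be dropped in general, but it disappears when $\alpha$ is finite and an extremal norm exists. For each $p\in[2,\alpha)$, finitely many convex programs, independent of the horizon and the risk, give a modification with margin $O(\epsilon^{-1/p})$.
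\end{abstract}

\section{Introduction}
Covariance steering designs feedback to meet specifications on the mean and covariance of the state \cite{hotz,cgp}. For a single linear system under affine feedback and Gaussian noise, these two moments determine the distribution. A chance constraint with risk $\epsilon$ then costs a margin of order $\sqrt{\ln(1/\epsilon)}$ \cite{okamoto}.

Shrivastava and Oguri \cite{so} introduced chance-constrained covariance steering for Markov jump linear systems (MJLS), and later applied it to spacecraft with missed thrust \cite{masto}. In this setting the state is a mixture of exponentially many Gaussians. They enforce safety through Chebyshev inequalities, which cost a margin of order $\epsilon^{-1/2}$. Their first example uses a risk of $0.01\%$ out of an allowed $5\%$. Wang, Ganguly and Tsiotras \cite{wgt} gave an exact semidefinite program for the problem without chance constraints, and sufficient second-moment conditions for the problem with them. These works leave open how much of the margin is forced by the jumps, and how much is due to the inequality and the policy class.

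The tails of a \emph{fixed} random linear recursion are classical. Under suitable conditions they follow a power law whose index is the order at which moments become unstable \cite{kesten,goldie,saporta}. Such tails have been studied for linear feedback loops \cite{smith,chertkov} and for intermittent Kalman filtering \cite{mo}. Moment growth is measured by the $p$-radius \cite{protasov,ogura}, and the best growth under control is known for scalar systems with random actuation \cite{ranade}. Worst-case stabilization has been characterized by finite-path controllers \cite{lee} and by extremal norms \cite{hu}.

These results do not give the best margin. A controller may be nonlinear, may be tuned to $\epsilon$, and may abandon trajectories that have already failed. Divergence of a moment therefore does not bound its failure probability at a given radius. A controller with good tails must also meet the terminal constraints.

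The contributions of this work are threefold, under Assumptions~\ref{as:rho}--\ref{as:ms} below. Let $\alpha>2$ be the supremum of the orders of moments that feedback can stabilize. (1) For finite $\alpha$, we prove that every causal policy leaves a tube of large radius $d$ at a rate of at least a constant times $d^{-\alpha}$, once the horizon exceeds a multiple of $\ln d$. (2) We attain the margin $\epsilon^{-1/\alpha}$ up to logarithms, at an arbitrarily small loss relative to any steering policy with bounded second moments. This includes $\alpha=\infty$ and requires no irreducibility or invertibility of the dynamics. (3) We give a sequential convex synthesis that provably terminates, for a long enough block length, at each order $p\in[2,\alpha)$. To our knowledge, (1) and (2) are the first Kesten-type law for the optimum over all causal controllers of a general vector MJLS. They show that the Chebyshev tube is too wide by a power of $1/\epsilon$ for every system in this class.

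\subsubsection*{Notation}
$|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|X\|_p$ is the $L^p$ norm of $|X|$. We set $1/\infty=0$. The letters $C$ and $m$ denote positive constants that may change between lines. They depend on the system, the initial distributions, the cost weights and, where it appears, the moment bound $L$. They never depend on the horizon, the risk or the policy.

\section{Problem Statement}
Consider the MJLS
\begin{equation}\label{eq:mjls}
x_{k+1}=A(r_k)x_k+B(r_k)u_k+c(r_k)+G(r_k)w_k,\qquad x_k\in\mathbb{R}^n .
\end{equation}
The mode $r_k$ is a Markov chain on $\{1,\dots,N\}$ with transition probabilities $p_{ij}$, and $\pmin$ is the smallest positive $p_{ij}$. The chain, the state $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ and the noises $w_k\sim\mathcal N(0,I)$ are independent. Let $\mathcal F_k$ be generated by $x_0$, an independent random seed, and $(r_t,w_t)_{t<k}$. A \emph{policy} is any choice of controls $u_k$ measurable with respect to $\mathcal F_k$ and $r_k$. The policies we construct use only states and modes. We set $u_T=0$.

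\begin{problem}\label{pr:main}
Given $Q\succeq0$ and $R\succ0$, solve over all policies:
\begin{subequations}
\begin{align}
\min\ &J=\sum_{k=0}^{T-1}\E[x_k^\top Qx_k+u_k^\top Ru_k]\\
\mathrm{s.t.}\ \ &\E[x_T]=\mu_f,\qquad \mathrm{cov}(x_T)\preceq\Sigma_f,\\
&\Prob(|x_k-\E x_k|\le d)\ge1-\epsilon,\qquad \Prob(|u_k|\le d)\ge1-\epsilon,\qquad 0\le k\le T.\label{eq:cc}
\end{align}
\end{subequations}
\end{problem}

\begin{assumption}\label{as:rho}
$\rho_k(i)\triangleq\Prob(r_k=i)\ge\rmin>0$ for all $k\ge0$ and all $i$. This holds for an irreducible chain with $\rho_0>0$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\Sigma_0\succ0$ and $G(i)G(i)^\top\succ0$ for all $i$.
\end{assumption}
\begin{assumption}\label{as:ms}
Some feedback $u_k=K(r_k)x_k$ makes the system without noise and bias exponentially mean-square stable from every mode.
\end{assumption}

These assumptions hold throughout. The \emph{safety margin} $d^*(\epsilon,T)$ is the infimum of the radii $d$ for which some policy satisfies \eqref{eq:cc}. We will express it through the noise-free system
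\begin{equation}\label{eq:free}
z_{k+1}=A(r_k)z_k+B(r_k)v_k,
\end{equation}
where $v_k$ is a function of $r_0,\dots,r_k$. A \emph{trajectory from $(i,z)$} is a solution with $z_0=z$ and previous mode $r_{-1}=i$. For $p\in[2,\infty]$, define
\begin{equation}\label{eq:alpha}
b_k(p)=\max_{i,\,|z|=1}\ \min_{v}\|z_k\|_p,\qquad
\lambda(p)=\lim_{k\to\infty}b_k(p)^{1/k},\qquad
\alpha=\sup\{p:\lambda(p)<1\}.
\end{equation}
The limit exists because concatenation gives $b_{k+l}\le b_kb_l$. Each possible mode path of length $k$ has probability at least $\pmin^k$, so
\[
\lambda(q)\le\lambda(p)\le\pmin^{-(1/q-1/p)}\lambda(q),\qquad q\le p.
\]
Thus $\lambda$ is continuous in $1/p$. Assumption~\ref{as:ms} gives $\lambda(2)<1$. Hence $\alpha>2$ and $\lambda(\alpha)\le1$, with equality if $\alpha<\infty$.

\section{Noise-Free MJLS Near the Critical Order}
\subsection{Lyapunov Norms}
We use a slightly wider class of systems, which is closed under quotients. Each mode has a Euclidean space $E_i$ and a linear subspace
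\[
\mathcal T_i\subseteq E_i\times\prod_{j:\,p_{ij}>0}E_j
\]
that projects onto $E_i$. Its elements are \emph{transitions}, written $z\to(z^j)$. A trajectory selects a transition and moves to $z^j$ when mode $j$ occurs. For \eqref{eq:free}, $E_i=\mathbb R^n$ and $z^j=A(j)z+B(j)v^j$ with arbitrary $v^j$. Trajectories can be superposed, and $\lambda(p)$ is defined as in \eqref{eq:alpha}.

For a family $\nu=(\nu_i)$ of seminorms, let
\[
(\B_p\nu)_i(z)=\min_{z\to(z^j)}\|\nu_j(z^j)\|_p,
\]
where $j$ has law $p_{ij}$. The operator $\B_p$ maps seminorm families to seminorm families, and it is monotone and homogeneous. Write $\nu(z_k)$ for $\nu_{r_{k-1}}(z_k)$. By dynamic programming, $(\B_p^k\nu)_i(z)$ is the minimum of $\|\nu(z_k)\|_p$ over trajectories from $(i,z)$. In particular, a family of norms with $\B_p\nu\le\theta\nu$ certifies $\lambda(p)\le\theta$.

\begin{lemma}\label{lem:norm}
Let $p\in[2,\infty]$ and $\theta>0$.

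(a) If $\lambda(p)<\theta$, every $(i,z)$ has a trajectory with $\|z_k\|_p\le C_{p,\theta}\,\theta^k|z|$ for all $k$.

(b) If every $(i,z)$ has a trajectory with $\sum_k\theta^{-k}\|z_k\|_p\le\kappa|z|$, there is a family of norms with
\[
\nu=|\cdot|+\theta^{-1}\B_p\nu,\qquad |\cdot|\le\nu\le\kappa|\cdot|,\qquad \B_p\nu\le\theta(1-1/\kappa)\nu .
\]
By (a), such a family exists for each $\theta>\lambda(p)$ and some $\kappa$.
\end{lemma}
\begin{proof}
(a) Choose $M$ with $\sqrt n\,b_M(p)\le\theta^M$, where $n\ge\dim E_i$. Superpose optimal $M$-step trajectories from an orthonormal basis. This gives $\|z_M\|_p\le\theta^M|z|$, with intermediate states bounded by a constant times $|z|$. Concatenate these blocks.

(b) Iterate $\nu\mapsto|\cdot|+\theta^{-1}\B_p\nu$ from $|\cdot|$. The iterates increase. By Minkowski's inequality, the $t$-th iterate is at most $\sum_{k\le t}\theta^{-k}\|z_k\|_p$ along any trajectory. They therefore converge uniformly on unit spheres. Monotonicity and homogeneity show that the limit is a fixed point. The last inequality follows from $|\cdot|\ge\nu/\kappa$.
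\end{proof}

\begin{lemma}\label{lem:scalar}
If $Z\ge0$, $\E Z\le1$ and $0<s<1$, then $\E Z^s\le1-s(1-s)\Prob(Z\ge2)/5$.
\end{lemma}
\begin{proof}
The function $\phi(t)=1+s(t-1)-t^s$ is nonnegative and increases on $[1,\infty)$. As a function of $s$, $\phi(2)=1+s-2^s$ vanishes at $0$ and $1$ and has second derivative below $-2/5$. Hence $\phi(2)\ge s(1-s)/5$. Finally, $\E Z^s\le1-\E\phi(Z)$.
\end{proof}

\subsection{A Critical Costate}
The next lemma gives a costate whose pairing with the state is unaffected by the control. It decays in mean, although it occasionally becomes large.

\begin{lemma}\label{lem:costate}
Let $\alpha<\infty$ and $\beta=\alpha/(\alpha-1)$. There are subspaces $\mathcal Y_i\subseteq\mathbb R^n$, not all zero, norms $U_i$ on them, and Borel maps $Y_{ij}:\mathcal Y_i\to\mathcal Y_j$ for $p_{ij}>0$, such that
\begin{equation}\label{eq:costate}
B(j)^\top Y_{ij}(y)=0,\qquad \sum_jp_{ij}A(j)^\top Y_{ij}(y)=y,\qquad \sum_jp_{ij}U_j(Y_{ij}(y))^\beta\le U_i(y)^\beta .
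\end{equation}
Moreover, there are $M\ge1$ and $\vartheta<1$ such that the process $y_{k+1}=Y_{r_{k-1}r_k}(y_k)$ satisfies $\E\, U(y_M)\le\vartheta U(y_0)$ from every initial mode and value.
\end{lemma}
\begin{proof}
For $\theta>1$, take $\nu^\theta$ from Lemma~\ref{lem:norm} with $p=\alpha$, and let $\kappa_\theta$ be its maximum on the unit spheres. Then $1=\lambda(\alpha)\le\theta(1-1/\kappa_\theta)$, so $\kappa_\theta\to\infty$ as $\theta\downarrow1$. Along a subsequence, $\nu^\theta/\kappa_\theta$ converges to a nonzero seminorm family $\nu$. The fixed-point equation gives, in the limit,
\begin{equation}\label{eq:sub}
\nu_i(z)\le\|\nu_j(A(j)z+B(j)v^j)\|_\alpha\qquad\text{for all } z \text{ and } (v^j).
\end{equation}

Let $\mathcal Y_i=(\ker\nu_i)^\perp$, with $U_i$ the norm dual to $\nu_i$. For $y\in\mathcal Y_i$, the quantity $|y^\top z|$ is at most $U_i(y)$ times the right side of \eqref{eq:sub}. By the Hahn--Banach theorem, there are $y^j\in\mathcal Y_j$ with $\|U_j(y^j)\|_\beta\le U_i(y)$ and
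\[
y^\top z=\sum_jp_{ij}(y^j)^\top(A(j)z+B(j)v^j)\qquad\text{for all } z \text{ and } (v^j).
\]
This is \eqref{eq:costate}. The solution of least Euclidean norm is a Borel function of $y$.

Now let $U(y_0)=1$. Since $\lambda(2)<1$, there is a trajectory from $y_0/|y_0|$ with $\|z_k\|_2\le C\theta_0^k$ and $\theta_0<1$. By \eqref{eq:costate},
\[
|y_0|=\E[y_M^\top z_M]\le C\theta_0^M\|y_M\|_\infty .
\]
For a large fixed $M$, it follows that $U(y_M)\ge2$ on some mode path. That path has probability at least $\pmin^M$. Apply Lemma~\ref{lem:scalar} to $Z=U(y_M)^\beta$ with $s=1/\beta$. Other values of $U(y_0)$ are handled by dividing by $U(y_0)$.
\end{proof}

\subsection{Stabilization Below the Critical Order}
We next show that stabilization deteriorates only polynomially as $p$ approaches $\alpha$. The first step adapts the compactness construction of extremal norms \cite{barabanov,protasov,hu}.

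\begin{lemma}\label{lem:inv}
Let $a\in[2,\infty]$ and $\lambda(a)\le1$, and suppose some $E_i$ is nonzero. There are subspaces $\K_i\subseteq E_i$, not all zero, with norms $\mu_i$, such that each $z\in\K_i$ has a transition with $z^j\in\K_j$ and $\|\mu_j(z^j)\|_a\le\mu_i(z)$.
\end{lemma}
\begin{proof}
Take norm families with $\B_a\nu^\theta\le\theta\nu^\theta$ and let $\theta\downarrow1$. Scale each family so that its \emph{minimum} over all unit spheres is one. Along a subsequence, the unit balls of $\nu_i^\theta$ converge in Hausdorff distance to symmetric compact convex sets $O_i$. One of these contains a Euclidean unit vector. Let $\K_i$ be the span of $O_i$, and $\mu_i$ the norm with unit ball $O_i$.

Each $z\in O_i$ is a limit of points in the unit ball of $\nu_i^\theta$. Their optimal transitions satisfy $\|\nu_j^\theta(z^j)\|_a\le\theta$. Both $z^j$ and $t_j=\nu_j^\theta(z^j)$ are therefore bounded, and converge along a further subsequence. Since $\mathcal T_i$ is closed, the limit is a transition from $z$ with $z^j\in t_jO_j$ and $\|t_j\|_a\le1$. Homogeneity completes the proof.
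\end{proof}

The second step turns nonexpansion at one order into contraction at a lower order.

\begin{lemma}\label{lem:gain}
Suppose $\lambda(2)<1$. Let $2\le q<p<\infty$ and $\kappa\ge2$, and let $|\cdot|\le\nu\le\kappa|\cdot|$ satisfy $\B_p\nu\le\nu$. There is $M\le C\ln\kappa$ such that every $(i,z)$ with $\nu_i(z)=1$ has a trajectory with
\[
\|\nu(z_M)\|_p\le1,\qquad \|\nu(z_M)\|_q\le1-\kappa^{-C}\,\frac{p-q}{p^2},\qquad \max_{k\le M}\|\nu(z_k)\|_\infty\le\kappa^C .
\]
The constant $C$ does not depend on $p$, $q$ or $\nu$.
\end{lemma}
\begin{proof}
Take two trajectories from $(i,z)$. The first has $\|\nu(z_k)\|_p\le1$ for all $k$. The second has $\|z'_k\|_2\le C\theta_0^k$ with $\theta_0<1$. Put $X=\nu(z_M)$ and $X'=\nu(z'_M)$, and choose $M\le C\ln\kappa$ so that $\E X'\le1/4$. Since paths have probability at least $\pmin^M$, both trajectories satisfy $\nu\le\Lambda$ up to time $M$, for some $2\le\Lambda\le\kappa^C$.

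If $X^p\ge2$ on some path, use the first trajectory. Lemma~\ref{lem:scalar} with $Z=X^p$ and $s=q/p$ gives $\|X\|_q\le1-\pmin^M(p-q)/(5p^2)$.

Otherwise $X^p<2$ on all paths, and we use $(1-t)z_k+tz_k'$. Its $p$-th moment at time $M$, measured by $\nu$, is at most $f(t)=\E((1-t)X+tX')^p$. We have $f(0)\le1$ and
\[
f'(0)=p\,\E[X^{p-1}X']-pf(0)\le p/2-pf(0).
\]
For $t\le1/(p\Lambda)$, we have $(1-t)X+tX'\le2^{1/p}(1+1/p)$, and hence $f''(t)\le6p^2\Lambda^2$. Therefore
\[
f(t)\le1-pt/2+3(pt\Lambda)^2 .
\]
The choice $pt=1/(12\Lambda^2)$ gives $f(t)\le1-1/(48\Lambda^2)$. Both required norms are then at most $1-1/(48p\Lambda^2)$.
\end{proof}

\begin{proposition}\label{prop:poly}
Suppose $\lambda(2)<1$ and $\lambda(a)\le1$, where $a\in(2,\infty]$. There are $C$ and $m$ such that, for $0<\delta\le1/2-1/a$ and $1/q=1/a+\delta$, some family of norms satisfies
\begin{equation}\label{eq:poly}
|\cdot|\le\nu\le\kappa|\cdot|,\qquad \B_q\nu\le(1-1/\kappa)\nu,\qquad 1\le\kappa\le C\delta^{-m}.
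\end{equation}
\end{proposition}
\begin{proof}
We use induction on $\sum_i\dim E_i$. The case of dimension zero is trivial. Take $\K_i$ and $\mu_i$ from Lemma~\ref{lem:inv}, and let $\Pi$ denote, in each mode, the orthogonal projection onto $\K_i^\perp$. Projecting all transitions defines a system of smaller dimension. Its rates are at most those of the original, because trajectories project to trajectories. Let $1/p=1/a+\delta/2$. The induction hypothesis gives $\tilde\nu$ and $\tilde\kappa\le C\delta^{-m}$ that satisfy \eqref{eq:poly} for this quotient at order $p$. Define
\[
\nu_i(z)=\mu_i(z-\Pi z)+D\,\tilde\nu_i(\Pi z).
\]

We claim that $\B_p\nu\le\nu$ for a suitable $D$. Fix $(i,z)$ and put $s=\tilde\nu_i(\Pi z)$. Choose a quotient transition $\Pi z\to(\tilde z^j)$ with $\|\tilde\nu_j(\tilde z^j)\|_p\le(1-1/\tilde\kappa)s$. Its entries have Euclidean norm at most $s/\pmin$. A fixed linear right inverse of the projection lifts it to a transition $\hat z\to(\hat z^j)$ whose entries have norm at most $Cs$. Since $z-\hat z\in\K_i$, Lemma~\ref{lem:inv} gives a transition from $z-\hat z$ into the spaces $\K_j$. The sum of these two transitions is a transition $z\to(z^j)$ with $\Pi z^j=\tilde z^j$ and
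\[
\|\nu_j(z^j)\|_p\le\mu_i(z-\Pi z)+C_1s+D(1-1/\tilde\kappa)s .
\]
Here $C_1\ge1$ is independent of $\delta$. The choice $D=C_1\tilde\kappa$ proves the claim.

After rescaling, $|\cdot|\le\nu\le\kappa_1|\cdot|$ with $2\le\kappa_1\le C\tilde\kappa^2$. Apply Lemma~\ref{lem:gain}, noting that $(p-q)/p^2\ge\delta/4$. Concatenating its blocks gives trajectories with $\sum_k\|z_k\|_q\le C\kappa_1^C\delta^{-1}|z|$. Lemma~\ref{lem:norm}(b) with $\theta=1$ now gives \eqref{eq:poly}.
\end{proof}

\begin{remark}\label{rem:root}
Proposition~\ref{prop:poly} shows that $\lambda(a)\le1$ implies $\lambda(q)<1$ for all $q\in[2,a)$. Hence a finite $\alpha$ is the only root of $\lambda(p)=1$, and $\alpha=\infty$ exactly when $\lambda(\infty)\le1$.
\end{remark}

\section{Chance-Constrained MJLS Covariance Steering}
\subsection{A Lower Bound for All Causal Policies}
\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:rho}--\ref{as:ms}, let $\alpha<\infty$. There is $C$ such that, for $d\ge C$ and $T\ge C\ln d$, every policy and all deterministic centers $o_k$ satisfy
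\begin{align}
\Prob\big(|x_k-o_k|>d\text{ for some }k\le T\big)&\ge C^{-1}\min\{1,Td^{-\alpha}\},\label{eq:joint}\\
\max_{k\le T}\Prob(|x_k-o_k|>d)&\ge C^{-1}d^{-\alpha}.\label{eq:single}
\end{align}
No bound or integrability condition is imposed on the controls.
\end{theorem}
\begin{proof}
We build a costate whose pairing with the state grows at a constant rate, and show that exits from the tube must absorb this growth.

\emph{Step 1: Symmetrization.} Run two copies of the closed loop with the same modes and seed, and with independent initial states and noises. Enlarge $\mathcal F_k$ to contain both. The difference of the states obeys
\[
e_{k+1}=A(r_k)e_k+B(r_k)v_k+G(r_k)\omega_k,\qquad \omega_k\sim\mathcal N(0,2I).
\]
Let $\tau$ be the first $k$ with $|e_k|>2d$, and put $\bar\epsilon=\Prob(\tau\le T)$. Then $\bar\epsilon$ is at most twice the left side of \eqref{eq:joint}. We may assume $\bar\epsilon\le\rmin/4$, since otherwise \eqref{eq:joint} holds.

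\emph{Step 2: The costate.} Use the objects of Lemma~\ref{lem:costate}. Fix $i_0$ and $a\in\mathcal Y_{i_0}$ with $U_{i_0}(a)=1$. Let $\ell=\lfloor T/(2M)\rfloor$, and fix a cap $\bar U\ge1$. Set $y_0=\hat y_1=0$ and $\hat y_{k+1}=Y_{r_{k-1}r_k}(y_k)$ for $k\ge1$. If $k$ is not a multiple of $M$, let $y_k=\one_{\tau>k}\,\hat y_k$. At $k=lM$ with $l\ge1$, let
\begin{equation}\label{eq:inject}
y_k=\one_{\tau>k}\Big(\one_{U(\hat y_k)\le\bar U}\,\hat y_k+\one_{l\le\ell}\,\one_{r_{k-1}=i_0}\,\mathrm{sign}(a^\top e_k)\,a\Big).
\end{equation}
Both $y_k$ and $\hat y_k$ are $\mathcal F_k$-measurable. One propagation multiplies $U$ by at most $1/\pmin$, so both have norm at most $C\bar U$.

Write $W_l=U(y_{lM})$ and $\hat W_l=U(\hat y_{lM})$. Within a block, the costate either follows Lemma~\ref{lem:costate} or is set to zero. Thus
\[
\E\hat W_{l+1}\le\vartheta\,\E W_l,\qquad \E\hat W_{l+1}^\beta\le\E W_l^\beta,\qquad W_l\le\hat W_l\one_{\hat W_l\le\bar U}+\one_{l\le\ell}.
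\]
It follows that $\E W_l\le C$ and $\E W_{2\ell}\le C\vartheta^\ell$. Since $1<\beta<2$, we have $(t+1)^\beta\le t^\beta+2t+2$ for $t\ge0$. Hence $\E W_l^\beta\le\E W_{l-1}^\beta-\bar U^\beta\Prob(\hat W_l>\bar U)+C$. Summing gives
\begin{equation}\label{eq:cap}
\sum_{l=1}^{2\ell}\Prob(\hat W_l>\bar U)\le C\ell\,\bar U^{-\beta}.
\end{equation}

\emph{Step 3: Balance of the pairing.} By the first identity in \eqref{eq:costate},
\[
\hat y_{k+1}^\top e_{k+1}=\hat y_{k+1}^\top\big(A(r_k)e_k+G(r_k)\omega_k\big).
\]
This vanishes unless $\tau>k$. Its absolute value is therefore at most $C\bar U(d+|\omega_k|)$, whatever the control. The second identity in \eqref{eq:costate} gives $\E[\hat y_{k+1}^\top e_{k+1}]=\E[y_k^\top e_k]$. The expected pairing thus changes only when $\hat y_k$ is replaced by $y_k$, which happens in three ways.

First, stopping at $\tau$ removes in total at most
\[
C\bar U\sum_{k<2\ell M}\E\big[(d+|\omega_k|)\one_{\tau=k+1}\big]\le C\bar U(d\bar\epsilon+\ell d^{-\alpha}),
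\]
because $\E[|\omega_k|\one_{|\omega_k|>d}]\le Cd^{-\alpha}$.

Second, the cap acts only when $|e_k|\le2d$. By \eqref{eq:cap}, it removes at most $C\ell d\,\bar U^{1-\beta}$.

Third, each of the $\ell$ additions in \eqref{eq:inject} contributes $\E[|a^\top e_k|\one_{r_{k-1}=i_0}\one_{\tau>k}]$. Given $\mathcal F_{k-1}$ and $r_{k-1}=i_0$, the variable $a^\top e_k$ is Gaussian with variance $\sigma^2=2|G(i_0)^\top a|^2>0$. Its absolute value exceeds $\sigma/2$ with probability at least $1/2$. Since $\bar\epsilon\le\rmin/4$, each contribution is at least $c_0=\sigma\rmin/8$.

At time $2\ell M$, the expected pairing is at most $Cd\vartheta^\ell$. Therefore
\[
c_0\ell\le Cd\vartheta^\ell+C\bar Ud\bar\epsilon+C\ell\,\bar Ud^{-\alpha}+C\ell d\,\bar U^{1-\beta}.
\]

\emph{Step 4: Choice of the cap.} Take $\bar U=(\chi d)^{\alpha-1}$. The last two terms become $C\ell\chi^{\alpha-1}/d$ and $C\ell/\chi$. Fix a large $\chi$, and then require $d\ge C$ and $T\ge C\ln d$. The terms without $\bar\epsilon$ then sum to at most $c_0\ell/2$. Thus $\bar\epsilon\ge\ell d^{-\alpha}/C$, which proves \eqref{eq:joint}. For \eqref{eq:single}, apply \eqref{eq:joint} to the first $\lceil C\ln d\rceil$ steps and use the union bound.
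\end{proof}

\subsection{Attaining the Bound While Steering the Covariance}
The controller below treats each disturbance with an affine steering law for $H$ steps. It then hands the remaining effect to a regulator designed for a higher moment. The remainder is small in mean square, so the handover barely changes the covariance.

A \emph{regulator of order $p$ and gain $\Gamma\ge1$} is a causal rule for $v_k$ in
\begin{equation}\label{eq:reg}
z_{k+1}=A(r_k)z_k+B(r_k)v_k+h_{k+1},\qquad z_0=0,
\end{equation}
such that, for every $\mathcal F_k$-adapted input $h$,
\[
\sup_k\,(\|z_k\|_s+\|v_k\|_s)\le\Gamma\sup_k\|h_k\|_s,\qquad s\in\{2,p\}.
\]
A policy is \emph{$L$-bounded} if $\E|x_k|^2\le L$ and $\E|u_k|^2\le L$ for all $k\le T$. An \emph{$\eta$-modification} of it is a policy with the same $\E x_T$, whose terminal covariance is larger by at most $\eta I$ and whose cost is larger by at most $\eta T$.

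\begin{lemma}\label{lem:hand}
Suppose there is a regulator of order $p\in[2,\infty)$ and gain $\Gamma$. For $0<\eta\le1$, every $L$-bounded policy has an $\eta$-modification with
\[
\|x_k\|_2\le C,\qquad \|x_k\|_p+\|u_k\|_p\le C\sqrt p\,(\Gamma/\eta)^m,\qquad k\le T.
\]
The constants do not depend on $p$, $\Gamma$ or $\eta$.
\end{lemma}
\begin{proof}
As shown in the appendix, we may first replace the policy, without loss, by a law $u_k^a=f_k(r_k)+K_k(r_k)x_k^a$ with $|f_k(i)|+|K_k(i)|\le C$. Its closed-loop transition matrices satisfy
\begin{equation}\label{eq:Phi}
|\Phi(k,t)|\le C^{k-t},\qquad \E\big[|\Phi(k,t)|^2\mid\mathcal F_t\big]\le C\theta^{2(k-t)},
\end{equation}
where $\theta<1$ is independent of $T$ and of the policy. Put $\xi_0=x_0$ and $\xi_{t+1}=B(r_t)f_t(r_t)+c(r_t)+G(r_t)w_t$. These vectors can be recovered from the observed states, modes and past controls. They satisfy $\|\xi_t\|_p\le C\sqrt p$ and $x_k^a=\sum_{t\le k}\Phi(k,t)\xi_t$.

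For $H\ge nN$, define
\[
\hat x_k=\sum_{\max\{0,k-H+1\}\le t\le k}\Phi(k,t)\xi_t,\qquad h_k=\Phi(k,k-H)\xi_{k-H},
\]
with $h_k=0$ unless $H\le k\le T$. Drive \eqref{eq:reg} with this input, and apply
\begin{equation}\label{eq:law}
u_k=f_k(r_k)+K_k(r_k)\hat x_k+v_k .
\end{equation}
Substitution in \eqref{eq:mjls} gives $x_k=\hat x_k+z_k$. By \eqref{eq:Phi}, both $\|h_k\|_2$ and $\|x_k^a-\hat x_k\|_2$ are at most $C\theta^H$. Hence
\begin{equation}\label{eq:close}
\|x_k-x_k^a\|_2+\|u_k-u_k^a\|_2\le C\Gamma\theta^H,\qquad \|x_k\|_p+\|u_k\|_p\le\Gamma C^H\sqrt p .
\end{equation}

It remains to restore the mean. Under any square-integrable policy, the partial means $q_k(i)=\E[x_k\one_{r_k=i}]$ obey
\begin{equation}\label{eq:mean}
q_{k+1}(j)=\sum_ip_{ij}\Big(A(i)q_k(i)+B(i)\E[u_k\one_{r_k=i}]+\rho_k(i)c(i)\Big).
\end{equation}
The difference of $q_T$ between the two policies thus lies in the reachable subspace of a time-invariant linear system of dimension $nN$. It has norm at most $C\Gamma\theta^H$, and it is zero if $T<H$. By the Cayley--Hamilton theorem, it can be cancelled by inputs to \eqref{eq:mean} of size at most $C\Gamma\theta^H$ during the last $nN$ steps. Divide these inputs by $\rho_k(i)$ and add them to \eqref{eq:law} as mode-dependent feedforward terms, leaving $\hat x$ and $z$ unchanged. The terminal mean is now exact, and \eqref{eq:close} still holds.

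By \eqref{eq:close} and the Cauchy--Schwarz inequality, the choice $H=\max\{nN,\lceil C\ln(2\Gamma/\eta)\rceil\}$ makes the covariance error and each stage-cost error at most $\eta$. It also gives the stated bounds.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:rho}--\ref{as:ms}, let $\alpha\in(2,\infty]$. For all $T$, $0<\epsilon\le1/3$ and $0<\eta\le1$, every $L$-bounded policy has an $\eta$-modification with
\begin{equation}\label{eq:upper}
\Prob(|x_k-\E x_k|+|u_k|>d)\le\epsilon\quad\text{for all }k\le T,\qquad
d=C\epsilon^{-1/\alpha}\Big(\frac{\ln(1/\epsilon)}{\eta}\Big)^m .
\end{equation}
In particular, if the given policy has $\E x_T=\mu_f$ and $\mathrm{cov}(x_T)\preceq\Sigma_f-\eta I$, the modification is feasible for Problem~\ref{pr:main}.
\end{theorem}
\begin{proof}
Let $\delta=\min\{1/2-1/\alpha,\,1/\ln(1/\epsilon)\}$ and $1/p=1/\alpha+\delta$. Take $\nu$ and $\kappa$ from Proposition~\ref{prop:poly} at order $p$. In mode $j$, let $v_k$ be the least-norm minimizer of $\nu_j(A(j)z_k+B(j)v)$. The minimum is at most $\nu(z_k)/\pmin$, so $|v_k|\le C\nu(z_k)$. Conditioning on $\mathcal F_k$ gives, for $s\in\{2,p\}$,
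\[
\|\nu(z_{k+1})\|_s\le(1-1/\kappa)\|\nu(z_k)\|_s+\kappa\|h_{k+1}\|_s .
\]
This is a regulator of order $p$ and gain $C\kappa^2\le C\delta^{-m}$. Apply Lemma~\ref{lem:hand} and Markov's inequality at order $p$. Since $p\le1/\delta$ and $\epsilon^{-1/p}\le e\,\epsilon^{-1/\alpha}$, we obtain \eqref{eq:upper}.
\end{proof}

\begin{corollary}\label{cor:law}
Under Assumptions~\ref{as:rho}--\ref{as:ms}, for $\epsilon\le1/C$ and $T\ge C\ln(1/\epsilon)$,
\begin{equation}\label{eq:lawmain}
C^{-1}\epsilon^{-1/\alpha}\le d^*(\epsilon,T)\le C\epsilon^{-1/\alpha}\ln^m(1/\epsilon).
\end{equation}
If the constraints must hold at all times jointly with probability $1-\epsilon$, the same bounds hold with $\epsilon/T$ in place of $\epsilon$.
\end{corollary}
\begin{proof}
The feedback of Assumption~\ref{as:ms} is $L$-bounded uniformly in $T$. Theorem~\ref{thm:upper} gives the upper bounds, with a union bound in the joint case. Theorem~\ref{thm:lower} gives the lower bounds for $\alpha<\infty$. For $\alpha=\infty$, they follow from $\Sigma_0\succ0$.
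\end{proof}

\begin{remark}
The Chebyshev tube condition of \cite{so} is $d^2\ge(n/\epsilon)\,|\mathrm{cov}(x_k)|$. Under Assumption~\ref{as:noise}, it forces $d\ge\epsilon^{-1/2}/C$. By \eqref{eq:lawmain}, this exceeds the true margin by a factor of at least $\epsilon^{-(1/2-1/\alpha)+o(1)}$. Theorem~\ref{thm:lower} also applies to bounded safe sets, such as polytopes. It makes no claim about a single half-space.
\end{remark}

\subsection{Removing the Logarithmic Factor}
For $\alpha<\infty$, an \emph{extremal norm} is a family of norms with $\B_\alpha\nu\le\nu$.

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{as:rho}--\ref{as:ms}, suppose $\alpha<\infty$ and an extremal norm exists. For $0<\eta\le1$, every $L$-bounded policy has a single $\eta$-modification with
\[
\Prob(|x_k-\E x_k|+|u_k|>d)\le C_\eta d^{-\alpha}\qquad\text{for all }d>0,\ k\le T,
\]
where $C_\eta$ is independent of $T$. Hence \eqref{eq:lawmain} holds with $m=0$.
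\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:gain} with $p=\alpha$ and $q=\max\{2,\alpha-1\}$, and call its contraction factor $1-\gamma$. Start concatenated trajectories at time $t$ from the $n$ coordinate vectors, using the same rule for every $t$ and least-norm controls. Collect their states and controls at age $s$ in matrices $Z_s^t$ and $V_s^t$. These depend only on the modes. Let $\zeta_s^t$ be the sum of the $\nu$-norms of the columns of $Z_s^t$. Suppose $s$ is a multiple of $M$. Conditionally on the modes before time $t+s$,
\begin{equation}\label{eq:zeta}
\|\zeta^t_{s+M}\|_\alpha\le\zeta_s^t,\qquad \|\zeta^t_{s+M}\|_q\le(1-\gamma)\zeta_s^t .
\end{equation}
Also, $|Z^t_{s+b}|+|V^t_{s+b}|\le C\zeta_s^t$ for $0\le b<M$. The rule $v_k=\sum_{t\le k}V^t_{k-t}h_t$ gives $z_k=\sum_{t\le k}Z^t_{k-t}h_t$, and is a regulator of order two. Use it in Lemma~\ref{lem:hand}. All terms of $x_k$ and $u_k$ other than $z_k$ and $v_k$ have $\alpha$-th moments at most $C_\eta$.

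Write $x_0$ as an affine function of an additional noise vector $w_{-1}$. Then $|h_t|\le C_\eta g_t$, where the variables $g_t=1+|w_{t-H-1}|$ are i.i.d.\ and independent of the modes. The Ces\`aro limit of $\rho_k$ is a stationary distribution with entries at least $\rmin$. At the price of a factor $1/\rmin$ in probabilities, we may therefore take the chain stationary, and extend it and $g$ to all integer times. Split the sums for $z_k$ and $v_k$ by the residue of $t$ modulo $M$. Then $|z_k|+|v_k|$ is at most $C_\eta$ times a sum of $M$ variables, each with the marginal law of the stationary process
\[
S_l=\sum_{b\ge0}g_{(l-b)M}\,\zeta^{(l-b)M}_{bM}.
\]
By \eqref{eq:zeta}, $S_l\in L^q$. We have $S_{l+1}=S'+D$, where $D\le Cg_{(l+1)M}$ is the new term. Given the past, Minkowski's inequality gives $\|S'\|_\alpha\le S_l$ and $\|S'\|_q\le(1-\gamma)S_l$.

Let $\psi(s)=\min\{s^\alpha,d^{\alpha-q}s^q\}$. The last two bounds imply
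\[
\E\psi(S')\le\E\psi(S_l)-\gamma d^\alpha\,\Prob(S_l>d).
\]
Since $\psi'(s)\le\alpha s^{\alpha-1}$,
\[
\E\psi(S_{l+1})-\E\psi(S')\le\alpha\,\E[D(S'+D)^{\alpha-1}]\le C .
\]
The last step uses $q\ge\alpha-1$ and the independence of $g_{(l+1)M}$ and $S'$. Stationarity gives $\E\psi(S_{l+1})=\E\psi(S_l)<\infty$. Thus $\Prob(S_l>d)\le Cd^{-\alpha}$.
\end{proof}

\begin{remark}
An extremal norm exists under the following controlled form of irreducibility. Suppose that every nonzero family of subspaces with $A(j)\K_i\subseteq\K_j+\mathrm{im}\,B(j)$ for $p_{ij}>0$ satisfies $\K_j+\mathrm{im}\,B(j)=\mathbb R^n$ for all $j$. For the family in Lemma~\ref{lem:inv}, every $z$ then has a transition into $(\K_j)$ of size at most $C|z|$. Hence $\nu_i(z)=\mu_i(z-\Pi z)+D|\Pi z|$ is extremal for large $D$.
\end{remark}

\subsection{Sequential Convex Synthesis}
We now compute a regulator of a prescribed order. For matrices $X_i\succ0$, let $\nu_i^X(z)=(z^\top X_iz)^{1/2}$.

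\begin{problem}\label{pr:block}
Given $p$, $M$, $X$ and $(i,z)$, solve
\[
F_i(z)=\min_{v}\ \|\nu^X(z_M)\|_p
\]
over trajectories of \eqref{eq:free} from $(i,z)$.
\end{problem}

This is a convex program on a mode tree of depth $M$, and $F=\B_p^M\nu^X$. Algorithm~\ref{alg} updates $X$ by rank-one terms. Its analysis uses the determinant argument familiar from ellipsoidal rounding \cite{khachiyan}.

\begin{algorithm}[H]
\caption{Synthesis of a regulator of order $p$}\label{alg}
\begin{algorithmic}[1]
\State Choose $M$ and set $X_i=I$ for all $i$;
\Loop
\State For each $i$, solve Problem~\ref{pr:block} at the vectors $e_{i1},\dots,e_{in}$ of an $X_i$-orthonormal basis;
\If{$F_i(e_{il})\le1/(2\sqrt n)$ for all $i,l$}
\State \Return the optimal controls, extended linearly in $z$;
\EndIf
\State Choose a violating pair $(i,l)$ and a subgradient $y$ of $F_i$ at $e_{il}$;
\State Set $X_i\gets X_i+4n\,yy^\top$;
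\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{as:rho}--\ref{as:ms}, let $2\le p<\infty$ and suppose Problem~\ref{pr:block} is solved exactly.

(a) If Algorithm~\ref{alg} stops, then $p<\alpha$ and its output defines a linear regulator of order $p$. With this regulator, the conclusion of Theorem~\ref{thm:upper} holds for $d=C'\eta^{-m}\epsilon^{-1/p}$, where $C'$ also depends on $p$ and the output.

(b) If $p<\alpha$, there are $\theta\in(0,1)$, $\kappa$ and norms with $|\cdot|\le\nu\le\kappa|\cdot|$ and $\B_p\nu\le\theta\nu$. For any such data, the algorithm stops after at most $6nN\ln\kappa$ updates, provided that
\begin{equation}\label{eq:M}
M\ge\frac{\ln(12n^2N)}{2\ln(1/\theta)} .
\end{equation}
\end{theorem}
\begin{proof}
(a) Superposition and the Cauchy--Schwarz inequality give $\|\nu^X(z_M)\|_p\le\nu_i^X(z)/2$ for every $(i,z)$. Thus $\lambda(p)<1$. Restart these controls from the current state of \eqref{eq:reg} every $M$ steps. For $s\in\{2,p\}$,
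\[
\|\nu^X(z_{(l+1)M})\|_s\le\tfrac12\|\nu^X(z_{lM})\|_s+C'\sup_k\|h_k\|_s .
\]
States and controls within a block are bounded linear functions of its initial state and inputs. This gives a regulator, and Lemma~\ref{lem:hand} and Markov's inequality apply.

(b) The norms exist by Lemma~\ref{lem:norm}. Since $F_i$ is a seminorm, $y^\top e_{il}=F_i(e_{il})$ and $|y^\top z|\le F_i(z)$ for all $z$. An update multiplies $\det X_i$ by
\[
1+4n\,y^\top X_i^{-1}y\ge1+4n(y^\top e_{il})^2>2 .
\]
Suppose $(\nu^X)^2\le\chi\nu^2$ before an update. This holds initially with $\chi=1$. Then $(y^\top z)^2\le\chi\theta^{2M}\nu_i(z)^2$. By \eqref{eq:M}, the update multiplies $\chi$ by at most $1+1/(3nN)$. After $t$ updates,
\[
2^t\le\prod_i\det X_i\le\kappa^{2nN}e^{t/3},
\]
which gives $t\le6nN\ln\kappa$.
\end{proof}

For fixed $N$ and $\theta$, the smallest $M$ in \eqref{eq:M} gives a tree whose size is polynomial in $n$. Neither the tree nor the number of updates depends on $T$ or $\epsilon$. The steering law used in \eqref{eq:law} can be designed separately, for instance by the semidefinite program of \cite{wgt}.

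\section{Analytical Examples}
For the first example, consider actuator outages. Let $A(1)=A(2)=A$ have spectral radius $\varrho>1$, let $B(1)$ be invertible, and let $B(2)=0$. Assume that all $p_{ij}$ are positive and $p_{22}\varrho^2<1$. The best noise-free policy sets the state to zero at the first opportunity. Hence
\[
\lambda(p)=\varrho\,p_{22}^{1/p},\qquad \alpha=\frac{\ln(1/p_{22})}{\ln\varrho}.
\]
For $\varrho=1.1$ and $p_{22}=0.25$, this gives $\alpha\approx14.5$. A tenfold reduction in risk multiplies $\epsilon^{-1/\alpha}$ by about $1.17$, and the Chebyshev margin by about $3.16$.

Let $j_*$ be the size of the largest Jordan block of $A$ with an eigenvalue of modulus $\varrho$. If $j_*=1$, there is a norm $\mu$ with $\mu(Az)\le\varrho\mu(z)$. Then $\nu_i=p_{i2}^{1/\alpha}\mu$ is extremal, and the margin has exact order $\epsilon^{-1/\alpha}$.

In general, an initial outage of length $k$ has probability $\rho_0(2)p_{22}^{k-1}$. On this event, $x_k$ is Gaussian with covariance at least $A^k\Sigma_0(A^k)^\top$. With conditional probability at least $1/2$, it lies farther than $|A^k|/C$ from any given center. Take the largest $k$ for which the outage probability exceeds $2\epsilon$. For small $\epsilon$ and $T\ge k$, we get
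\[
d^*(\epsilon,T)\ge C^{-1}\epsilon^{-1/\alpha}\ln^{j_*-1}(1/\epsilon).
\]
Thus the logarithmic factor in \eqref{eq:lawmain} is necessary, and no single $m$ works in all dimensions.

For the second example, let $A$ be the same in all modes and have spectral radius one. Chains of integrators with actuator failures, as in \cite{so}, have this form. The choice $v=0$ gives $\lambda(\infty)\le1$. Whenever such a system satisfies Assumptions~\ref{as:rho}--\ref{as:ms}, Remark~\ref{rem:root} gives $\alpha=\infty$. Its margin is then at most a power of $\ln(1/\epsilon)$, even if outages can be arbitrarily long. The Chebyshev margin remains at least of order $\epsilon^{-1/2}$.

\section{Conclusion}
In this paper, we identified the exponent of the safety margin for time-invariant MJLS under Assumptions~\ref{as:rho}--\ref{as:ms}. It is the reciprocal of the critical order of moment stabilizability. No causal policy improves on it over long enough horizons, and it can be attained with an arbitrarily small loss in terminal covariance and cost per stage. Every order below the critical one is reached by a terminating sequence of convex programs. The results concern small risk, and we have not optimized the constants. Time-varying dynamics, degenerate noise and unbounded safe sets remain open.

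\appendices
\section{Reduction to a Stable Affine Law}
We justify the first step in the proof of Lemma~\ref{lem:hand}. The regression argument is known \cite{wgt,ko}, and we include it for completeness.

Given an $L$-bounded policy, let $f_k(i)+K_k(i)x_k$ be the best affine mean-square predictor of $u_k$ on the event $r_k=i$. On that event, the residual has mean zero and is uncorrelated with $x_k$. Apply this affine law in closed loop, and call the result $(x^a,u^a)$. By \eqref{eq:mean}, the partial means are unchanged. The recursion for $\E[x_kx_k^\top\one_{r_k=i}]$ loses only the positive semidefinite term contributed by the residual. By induction, the partial second moments of $x_k^a$, and hence those of $u_k^a$, are no larger than the original ones. The affine law is therefore $L$-bounded, has the same terminal mean, and has no larger terminal covariance or cost.

Put $S_k(i)=\rho_k(i)\,\mathrm{cov}(x_k^a\mid r_k=i)$ and $\bar A_k(i)=A(i)+B(i)K_k(i)$, so that $\Phi(k,t)=\bar A_{k-1}(r_{k-1})\cdots\bar A_t(r_t)$. Define the positive operator
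\[
(\mathcal L_kS)(j)=\sum_ip_{ij}\bar A_k(i)S(i)\bar A_k(i)^\top .
\]
Assumptions~\ref{as:rho} and~\ref{as:noise} and the law of total covariance give a constant $\sigma_0\in(0,L)$ with
\[
\sigma_0I\preceq S_k(i)\preceq LI,\qquad S_{k+1}\succeq\mathcal L_kS_k+\sigma_0I .
\]
The gains are bounded because $\mathrm{Tr}(K_k(i)S_k(i)K_k(i)^\top)\le L$. The offsets $f_k(i)$ are then bounded because the conditional means of $x_k^a$ and $u_k^a$ have norm at most $\sqrt{L/\rmin}$.

Finally, $\mathcal L_kS_k\preceq(1-\sigma_0/L)S_{k+1}$. Iterating from $t$ to $k$ and taking traces gives
\[
\sigma_0\sum_i\E\big[|\Phi(k,t)|^2\mid r_t=i\big]\le\sum_j\mathrm{Tr}\,(\mathcal L_{k-1}\cdots\mathcal L_tS_t)(j)\le L(1-\sigma_0/L)^{k-t}.
\]
Together with the Markov property and the bound on the gains, this proves \eqref{eq:Phi}.

\end{document}
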